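# Gaussian Universality for Constrained Non-Lipschitz Optimization With Nonconvex Losses and Independent Columns

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the global minimum of $f(x,Ax)$ over an arbitrary subset of a box. The $d\times n$ matrix $A$ has $n=O(d)$ independent, centered columns with covariance $I/d$, and the entries of a column may be dependent. The function $f$ is arbitrary in $x$, which allows non-Lipschitz penalties, and is $O(\sqrt d)$-Lipschitz in its second argument. Assuming a weak law of large numbers for quadratic forms of the columns, we prove that the minimum agrees up to $o(d)$ with that for a Gaussian matrix whenever $f$ is nondecreasing in the magnitudes of the entries of $Ax$. No convexity, separability, or central limit theorem for linear forms is assumed. For identically distributed columns, the weak law is necessary if this conclusion is to hold in every orthonormal basis. Without monotonicity, the conclusion holds after $Ax$ is projected onto a fixed convex set of Gaussian measure $1-o(1)$. Applications include signal restoration with robust losses, vector balancing, and a normalized sparse condition number problem with Wishart data.**

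***Index Terms*— Condition number, Gaussian universality, non-Lipschitz optimization, signal restoration, smoothing function, ultrametricity.**

## I. Introduction

Many problems in signal processing and statistics ask for a sparse combination of given vectors that fits an observation. A common model is

$$\min_{x\in\mathcal X}\ g(Ax-b)+\sum_k\varphi(|c_k^Tx|^p),\qquad 0<p<1. \tag{1}$$

Bian and Chen [1] proposed a smoothing neural network for such problems and considered least squares, Huber and logarithmic losses. They also minimized the condition number of $I+\sum_i x_iQ_i$ with an $l_p$ penalty. Their theory concerns stationary points, while their evidence on source separation and conditioning comes from random data, Gaussian in the first case.

How much of the behavior of these models depends on the distribution of the data? The condition number problem shows the difficulty. Each column is a random positive definite matrix, its entries are dependent, and the problem is nonconvex.

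Insensitivity to the distribution is called universality. Donoho and Tanner [2] observed it for $l_1$ recovery. For independent entries, general theorems were proved in [3]–[5], and block dependence was treated in [6]. Montanari and Saeed [7] allow nonconvex losses and independent rows with dependent entries. They assume that the linear forms of a row are asymptotically Gaussian on the whole feasible set.

That assumption fails for rank-one Wishart data. Bandeira and Maillard [8] restore it by a spectral constraint. The papers [9], [10] separate an explicit low-dimensional non-Gaussian part from a Gaussian remainder. Koehler and Sohn [11] treat least squares on convex domains under conditions that include a variance bound for quadratic forms. Non-Gaussian corrections for smooth convex problems are described, partly heuristically, in [12].

In this paper, the independent vectors are the columns of $A$. Apart from two moments, we assume only the weak law for quadratic forms known from the Marchenko–Pastur theorem [13], [14]. For feasible sets in a box, arbitrary penalties, and losses that are Lipschitz at the natural scale, we prove the following.

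1) Every such problem is universal after one fixed projection, which discards only $o(d)$ bits of $Ax$ (Theorem 3.1).
2) No projection is needed if the loss is nondecreasing in the magnitudes of the residuals. For identically distributed columns, this property in all orthonormal bases is equivalent to the weak law (Theorem 3.2).
3) For Wishart matrices of size $m$, with $n$ proportional to $m^2$ and a fixed total weight, the rescaled sparse condition number problem of [1] has the Gaussian optimal value at every rank (Theorem 4.1).

The proof has two main ingredients. First, the directions responsible for non-Gaussian behavior always have negligible Gaussian width. This replaces the explicit decompositions of [9], [10]. Its proof borrows the Gaussian shift argument of dual Sudakov estimates [15], [16] and the viewpoint of gradient complexity [17]. Second, translating a monotone loss cannot improve the Gaussian problem to leading order. This is a version of Anderson's inequality [18] for minima over arbitrary sets, and we derive it from Panchenko's ultrametricity theorem [19].

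Section II gives definitions and known tools. Section III contains the main results, and Section IV applies them. Two technical proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean norm of a vector. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. $P_D$ is the projection onto a closed convex set $D$. $Z$ is a standard Gaussian vector, and $\mathrm i=\sqrt{-1}$. Constants $C$ do not depend on $d$, and $O_P(1)$ means bounded in probability.

## II. Preliminary Results

All objects depend on $d$, limits are taken as $d\to\infty$, and $n\le\Lambda d$ for a constant $\Lambda$. The results hold for arbitrary sequences, so their errors are uniform over objects with the same constants.

*Assumption 2.1:* The vectors $X_1,\dots,X_n\in\mathbb R^d$ are independent, $\mathbb EX_i=0$, $\mathbb EX_iX_i^T=I$, and

$$\varepsilon_d:=\max_i\sup_{\|M\|_{\rm op}\le1}\frac1d\,\mathbb E|X_i^TMX_i-\operatorname{tr}M|\to0. \tag{2}$$

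The matrix $A$ has columns $a_i=X_i/\sqrt d$. The matrix $G$ is independent of $A$ and has independent $N(0,1/d)$ entries. Standard Gaussian vectors satisfy (2). Taking $M=I$ gives $\mathbb E|\|a_i\|^2-1|\le\varepsilon_d$.

*Definition 2.1:* An *objective* is a deterministic function $f:\mathcal X\times\mathbb R^d\to\mathbb R$, where $\emptyset\ne\mathcal X\subseteq[-1,1]^n$, such that $\inf_xf(x,0)>-\infty$ and, for a constant $L$,

$$|f(x,s)-f(x,s')|\le L\sqrt d\,\|s-s'\|.$$

It is *monotone* if $f(x,s)\le f(x,s')$ whenever $|s_j|\le|s_j'|$ for all $j$. Its value is

$$V_A(f)=\frac1d\inf_{x\in\mathcal X}f(x,Ax).$$

It is *universal* if $V_A(f)-V_G(f)\to0$ in probability.

For finite $\mathcal X$, put

$$\mathcal Z_A(f)=\sum_{x\in\mathcal X}e^{-f(x,Ax)},\qquad F_A(f)=\frac1d\,\mathbb E\log\mathcal Z_A(f).$$

The functional $F_A$ is convex and nonincreasing. The normalized summands form the *Gibbs measure*, and angle brackets denote Gibbs averages.

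We use the standard inequalities of [15], [20]. Since $\log\mathcal Z_G(f)$ is $L\sqrt n$-Lipschitz in the entries of $\sqrt dG$, Gaussian concentration gives

$$\mathbb E\max_{l\le M}\log\mathcal Z_G(f_l)\le d\max_{l\le M}F_G(f_l)+L\sqrt{2n\log M}. \tag{3}$$

Let $\Theta_I=\sup_{\|w\|\le1}\sum_{i\in I}|w^TX_i|$. Symmetrization and contraction give

$$(\mathbb E\Theta_I^2)^{1/2}\le|I|+4\sqrt{|I|d}. \tag{4}$$

For the full index set we write $\Theta$, so that $\Theta=\sqrt d\max_{x\in[-1,1]^n}\|Ax\|$.

For an $L\sqrt d$-Lipschitz function $h$ and $\mu\in(0,1)$, define the smoothing function $\tilde h$ by

$$h_\mu(s)=\sup_u\inf_v\Big[h(s+u+v)+\frac{\|v\|^2}{4\mu}-\frac{\|u\|^2}{2\mu}\Big],\qquad \tilde h(s)=\mathbb Eh_\mu(s+\mu Z). \tag{5}$$

By [21], [22], the gradient of $h_\mu$ is $1/\mu$-Lipschitz, and hence so is that of $\tilde h$. Also $|\tilde h-h|\le\mu(L^2+L)d$. Objectives are smoothed in $s$ for each fixed $x$.

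The operations in (5) preserve order and commute with translations and with adding constants. They therefore preserve a Lipschitz bound in any norm. They also preserve monotonicity. Indeed, they can be performed one coordinate at a time, and for an even function $\psi$ nondecreasing in $|t|$ they give

$$\inf_{v\ge0}\Big[\psi((|t|-v)_+)+\frac{v^2}{4\mu}\Big],\qquad \sup_{u\ge0}\Big[\psi(|t|+u)-\frac{u^2}{2\mu}\Big],\qquad \mathbb E\psi(t+\mu Z_1),$$

each of which is nondecreasing in $|t|$.

Let $\mathcal U_k$ be the set of symmetric $k\times k$ matrices with unit diagonal, entries in $[0,1]$, and $q_{ab}\ge\min(q_{ac},q_{bc})$ for all $a,b,c$.

*Proposition 2.1 ([19], [23]):* Consider a finite family of vectors of equal positive length, and let $q(x,x')$ be the cosine of their angle. Let $H_0$ be a random function on the family. Independently, let $h_l$, $l\ge1$, be independent centered Gaussian processes with covariances $q(x,x')^l$. Put

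$$H=H_0+d^{3/8}\sum_{l\ge1}2^{-l}t_lh_l. \tag{6}$$

Suppose $\operatorname{Var}\log\sum_xe^{H(x)}\le Cd$ for all fixed $t_l\in[0,3]$. Take the $t_l$ independent and uniform on $[1,2]$, and sample $x^1,\dots,x^k$ independently with weights proportional to $e^H$. Then the distance from $(q(x^a,x^b))_{a,b\le k}$ to $\mathcal U_k$ tends to zero in probability.

Here [23, Theorem 3.2] gives the Ghirlanda–Guerra identities on average over $t$. It is written for the cube, but the only property of the cube it uses is that $h_l(x)$ has variance one. The identities imply ultrametricity [19] and Talagrand's positivity principle [23, Theorem 2.16] for every limiting array.

## III. Main Results

Assumption 2.1 is in force, except in the converse part of Theorem 3.2.

Given $\rho>0$, round the coordinates of $x$ toward zero to multiples of $\rho$, and call the result $\hat x$. Put $f^\rho(z,s)=\inf\{f(x,s):x\in\mathcal X,\ \hat x=z\}$. This objective has a finite feasible set and inherits monotonicity and all Lipschitz bounds in $s$.

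*Proposition 3.1:* Let $h$ be $L\sqrt d$-Lipschitz.

1) For fixed $\mu$, uniformly in $h$, $i$, $s$ and $|t|\le1$,
$$\mathbb E\Big|\tilde h(s+ta_i)-\tilde h(s)-t\nabla\tilde h(s)^Ta_i-\frac{t^2}{2d}\Delta\tilde h(s)\Big|\to0.$$
2) $\mathbb Eh(Ax)-\mathbb Eh(Gx)=o(d)$, uniformly in $h$ and $x\in[-1,1]^n$.
3) $\displaystyle\lim_{K\to\infty}\limsup_{d\to\infty}\frac1d\,\mathbb E\sup_{\|w\|\le1}\sum_i(|w^TX_i|-K)_+=0$.
4) An objective $f$ is universal if $F_A(\beta f^\rho)-F_G(\beta f^\rho)\to0$ for all fixed $\beta,\rho>0$.

*Proof:* See Appendix A. ■

Put $\chi_i(w)=e^{\|w\|^2/2}\,\mathbb Ee^{\mathrm iw^TX_i}$. For a Gaussian column this function equals one.

*Definition 3.1:* A sequence of seminorms $N$ on $\mathbb R^d$ is a *control seminorm* if $\mathbb EN(Z)=o(\sqrt d)$ and

$$\max_i|\chi_i(u+v)-\chi_i(u)|\to0 \tag{7}$$

for all bounded sequences $u,v$ with $N(v)\to0$.

*Proposition 3.2:* A control seminorm exists.

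*Proof:* Fix a column $X$ and define

$$\sigma(w)=\mathbb E\big[e^{\mathrm iw^TX}(X-\mathrm iw)\big]\in\mathbb C^d.$$

Then $\nabla\chi(w)=\mathrm ie^{\|w\|^2/2}\sigma(w)$. Bessel's inequality $\|\mathbb E[\xi X]\|^2\le\mathbb E|\xi|^2$ gives $\|\sigma(w)\|\le1+\|w\|$. We show that $\sigma(w)$ can be recovered from a very noisy copy of $w$, which forces the range of $\sigma$ to be small.

For a real random variable $\xi$ with $|\xi|\le1$, the matrix $M=\mathbb E[\xi(XX^T-I)]$ has $\|M\|_{\rm op}\le2$. Hence

$$\|M\|_F^2=\mathbb E[\xi(X^TMX-\operatorname{tr}M)]\le2\varepsilon_dd.$$

The Jacobian of $\sigma$ is

$$\mathrm i\,\mathbb E[e^{\mathrm iw^TX}(XX^T-I)]+w\,\mathbb E[e^{\mathrm iw^TX}X]^T,$$

so its Frobenius norm is at most $2\sqrt{\varepsilon_dd}+\|w\|$.

Fix $r,t,\rho>0$ and let $z=tZ/\sqrt d$. By the Gaussian Poincaré inequality, the total variance of $\sigma(w+z)$ tends to zero uniformly for $\|w\|\le r$. Gaussian integration and Bessel's inequality give

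$$\mathbb E\sigma(w+z)=\mathbb E\Big[e^{\mathrm iw^TX-t^2\|X\|^2/(2d)}\big((1+t^2/d)X-\mathrm iw\big)\Big]=e^{-t^2/2}\sigma(w)+o(1).$$

Thus, for large $d$, the set

$$E_w=\{u:\|e^{t^2/2}\sigma(u)-\sigma(w)\|<\rho/2\}$$

contains $w+z$ with probability at least $1/2$. A Gaussian change of mean and the Cauchy–Schwarz inequality give

$$\mathbb P(z\in E_w)\ge\tfrac14e^{-r^2d/t^2}.$$

Values of $\sigma$ at distance at least $\rho$ give disjoint sets $E_w$. Therefore $\{\sigma(w):\|w\|\le r\}$ has a $\rho$-net of size at most $4e^{r^2d/t^2}$. These estimates are uniform over the columns.

Let $N_r(v)=\max_i\sup_{\|w\|\le r}|\sigma_i(w)^Tv|$. The nets show that

$$\limsup_d\frac{\mathbb EN_r(Z)}{\sqrt d}\le\rho+\frac{C(1+r)r}{t}$$

with an absolute constant $C$. Since $\rho$ and $t$ are arbitrary, the limit is zero. It remains zero for $N=N_{r_d}$ if $r_d\to\infty$ slowly enough. Integrating $\nabla\chi_i$ from $u$ to $u+v$ gives (7). ■

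Fix a control seminorm and positive numbers $\delta=\delta_d\to0$ with $\mathbb EN(Z)\le\delta^2\sqrt d$. Define

$$N^*(y)=\sup\{w^Ty:N(w)\le1\}\in[0,\infty],\qquad Y_K=\{y:\delta N^*(y)\le K\sqrt d\}.$$

Since $\mathbb E\max_{y\in Y_K}y^TZ\le K\delta d$, Sudakov's inequality shows that

$$Y_K\text{ has a }\rho\sqrt d\text{-net of size }e^{o(d)}\quad\text{for fixed }K,\rho>0. \tag{8}$$

We also use the norm

$$\|z\|_\circ=\max\{w^Tz:\|w\|\le1,\ N(w)\le\delta\}=\inf_y\,[\|z-y\|+\delta N^*(y)]. \tag{9}$$

An objective is *flat* if it is $L\sqrt d$-Lipschitz in $s$ for this norm. The gradient of its smoothing function then satisfies $N(\nabla\tilde f/\sqrt d)\le L\delta$.

*Proposition 3.3:* Let $\mathcal X$ be finite, let $f_0$ be flat, and let $f_1$ be any objective on $\mathcal X$, both with constant $L$. Then $F_A(f_0)-F_G(f_0)\to0$. Moreover, for fixed $\eta\in(0,1)$,

$$F_A(f_0+\eta f_1)\ge F_G(f_0+\eta f_1)-\tfrac12\Lambda L^2\eta^2-o(1). \tag{10}$$

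*Proof:* See Appendix B. ■

By Proposition 3.1(4), every flat objective is universal. This gives the first main result.

*Theorem 3.1:* Under Assumption 2.1, there are closed, convex, symmetric sets $D\subseteq\mathbb R^d$, depending only on the laws of the columns, with the following properties.

1) $\mathbb P(Z\in D)\to1$.
2) For fixed $K,\rho>0$, the set $\{s-P_D(s):\|s\|\le K\sqrt d\}$ is covered by $e^{o(d)}$ balls of radius $\rho\sqrt d$.
3) For every objective $f$, the objective $f(x,P_D(s))$ is universal.

*Proof:* Take $D=\{s:N(s)\le\delta\sqrt d\}$. Markov's inequality gives 1). If $y=s-P_D(s)$, then

$$\delta\sqrt d\,N^*(y)=\sup_{z\in D}y^Tz=y^TP_D(s)\le\|s\|^2.$$

So 2) follows from (8).

Let $K\ge1$ and $\|s\|,\|s'\|\le K\sqrt d$. The vector $(P_D(s)-P_D(s'))/(2K\sqrt d)$ is feasible in the maximum in (9). Firm nonexpansiveness of the projection gives

$$\|P_D(s)-P_D(s')\|^2\le(P_D(s)-P_D(s'))^T(s-s')\le2K\sqrt d\,\|s-s'\|_\circ.$$

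Hence $\|P_D(s)-P_D(s')\|\le\rho\sqrt d+\frac K{2\rho}\|s-s'\|_\circ$. The objective

$$f_0(x,s)=\min_{\|s'\|\le K\sqrt d}\Big[f(x,P_D(s'))+\frac{LK}{2\rho}\sqrt d\,\|s-s'\|_\circ\Big]$$

is flat, and differs from $f(x,P_D(s))$ by at most $L\rho d$ when $\|s\|\le K\sqrt d$. By (4), all vectors $Ax$ and $Gx$ lie in that ball with probability at least $1-C/K$. Let $d\to\infty$, then $\rho\to0$ and $K\to\infty$. ■

*Remark 3.1:* The projection cannot always be omitted. Take $n=d$, $\mathcal X=\{-1,1\}^n$ and $f(x,s)=\sqrt d\,s_1$. The value is $-1$ for independent random signs and tends to $-\sqrt{2/\pi}$ for Gaussian entries.

The next proposition reduces universality without projection to a property of the Gaussian problem. Write $f_y(x,s)=f(x,s-y)$.

*Proposition 3.4:* Let $f$ be an objective with $\mathcal X$ finite and $f(x,s)\ge f(x,0)$. Suppose that, for every fixed $K$,

$$\sup_{y\in Y_K}F_G(f_y)\le F_G(f)+o(1). \tag{11}$$

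Then $F_A(f)-F_G(f)\to0$.

*Proof:* Define

$$\underline f(x,s)=\inf_y\,[f(x,s-y)+L\sqrt d\,\delta N^*(y)].$$

By (9), $\underline f$ is flat. Also $f(x,0)\le\underline f(x,s)\le f(x,s)$. Only vectors with $\delta N^*(y)\le\|s\|$ matter in the infimum, since the others give a value above $f(x,s)$.

For a suitable constant $K$, we have $\max_x\|Gx\|\le K\sqrt d$ outside an event of exponentially small probability. Let $\mathcal N$ be the net in (8), with $0$ added. Outside that event,

$$\mathcal Z_G(\underline f)\le e^{L\rho d}\sum_{y\in\mathcal N}\mathcal Z_G(f_y).$$

On the exceptional event, use $\log\mathcal Z_G(\underline f)\le\log\mathcal Z_G(f)+L\sqrt d\max_x\|Gx\|$. By (4), the last term contributes $o(d)$ to the expectation. Now (3) and (11), followed by $\rho\to0$, give $F_G(\underline f)=F_G(f)+o(1)$. Proposition 3.3 yields

$$F_A(f)\le F_A(\underline f)=F_G(f)+o(1).$$

For the reverse inequality, put $f^{(\eta)}=\underline f+\eta(f-\underline f)$, which is at most $f$. Convexity of $F_A$ and (10) give

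$$\eta F_A(f)\ge F_A(f^{(\eta)})-(1-\eta)F_A(\underline f)\ge\eta F_G(f)-C\eta^2-o(1).$$

Divide by $\eta$, and let $d\to\infty$ and then $\eta\to0$. ■

*Proposition 3.5:* Every monotone objective with a finite feasible set satisfies

$$\sup_{y\in\mathbb R^d}F_G(f_y)\le F_G(f)+o(1).$$

*Proof:* We begin with a coupling. Let $\gamma$ be a centered Gaussian vector with covariance $cq$, where $c>0$ and $q\in\mathcal U_k$. For every $z\in\mathbb R$, there is a vector $\gamma'$ with the same law such that

$$|\gamma'_a|\le|\gamma_a-z|\qquad\text{for all }a\le k. \tag{12}$$

To see this, write $\gamma_a=B_a(c)$, where $B$ is Brownian motion on a tree whose branches $a,b$ separate at time $cq_{ab}$. Along each branch, set $B'=B$ until $B$ first reaches $z/2$, and $B'=z-B$ afterwards. The reflection principle, applied edge by edge, shows that $B'$ has the law of $B$. Before the hitting time $|B'|\le|B-z|$, and afterwards equality holds. This proves (12).

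Next we make three reductions, each uniform in $y$.

1) Replace $f$ by its smoothing function, at a cost $O(\mu)$.
2) Split $\mathcal X$ into $O(d)$ shells on which $\|x\|$ varies by at most $d^{-1/2}$. By (3), it suffices to treat one shell. In the product $Gx$, move each $x$ to the outer sphere of the shell, at a cost $o(1)$. We may thus assume $\|x\|^2=cd$ with $0<c\le\Lambda+1$.
3) Add the perturbation in (6) to the exponent. By Jensen's inequality, this costs $O(d^{-1/4})$.

We now change the coordinates of $y$ to zero one at a time. At step $j$, let $\langle\cdot\rangle$ be the Gibbs average obtained by setting the $j$th coordinate of the second argument of $f$ to zero. It is independent of the $j$th row of $G$. Gaussian concentration verifies the variance condition of Proposition 2.1 for this measure.

Let $\psi_x(t)$ be the increase of $f$ when that coordinate changes from $0$ to $t$. This function is even and nondecreasing in $|t|$, and its derivative is $1/\mu$-Lipschitz. Hence

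$$0\le\psi_x(t)\le\frac{t^2}{2\mu},\qquad |\psi_x'|^2\le\frac{2\psi_x}{\mu}.$$

In particular, $e^{-\psi_x}$ is $\mu^{-1/2}$-Lipschitz. Put $T(z)=\langle e^{-\psi_x((Gx)_j-z)}\rangle$. It suffices to prove, uniformly in $j$ and $y$, that

$$\mathbb E\log T(y_j)\le\mathbb E\log T(0)+o(1). \tag{13}$$

Fix $\epsilon>0$. The function $\ell(t)=\log(\epsilon+t)$ is increasing, concave and $1/\epsilon$-Lipschitz on $[0,\infty)$. Let $T_k(z)$ be the empirical version of $T(z)$ formed from $k$ Gibbs samples $x^a$. Then $\mathbb E|T_k(z)-T(z)|\le k^{-1/2}$.

Condition on the samples and on everything except row $j$. The vector $((Gx^a)_j)_{a\le k}$ is Gaussian with covariance $cq$, where $q$ is the matrix of cosines. By Proposition 2.1 and continuity of the matrix square root, replacing $q$ by a nearest point of $\mathcal U_k$ changes $\mathbb E\ell(T_k(z))$ by $o(1)$, uniformly in $z$. Then (12) and Jensen's inequality give

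$$\begin{aligned}
\mathbb E\log T(y_j)&\le\mathbb E\ell(T_k(y_j))+\frac1{\epsilon\sqrt k}\\
&\le\mathbb E\ell(T_k(0))+\frac1{\epsilon\sqrt k}+o(1)
\le\mathbb E\ell(T(0))+\frac1{\epsilon\sqrt k}+o(1).
\end{aligned}$$

Since $t\mapsto\log(1+\epsilon/t)$ is convex,

$$\mathbb E\ell(T(0))-\mathbb E\log T(0)\le\mathbb E\log\big(1+\epsilon e^{(\Lambda+1)Z_1^2/(2\mu)}\big).$$

The right side tends to zero with $\epsilon$ by dominated convergence. Letting $d\to\infty$, $k\to\infty$ and $\epsilon\to0$, in this order, proves (13). Sum over $j$, divide by $d$, and let $\mu\to0$. ■

*Theorem 3.2:*

1) Under Assumption 2.1, every monotone objective is universal.
2) Conversely, let the $X_i$ be independent copies of a centered vector with identity covariance. Suppose that, for every $\alpha>0$ with $n=\lfloor\alpha d\rfloor$ and every sequence of orthogonal matrices $O$, all monotone objectives are universal for $OA$. Then (2) holds.

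*Proof:* Apply Propositions 3.5 and 3.4 to $\beta f^\rho$. Proposition 3.1(4) then proves 1).

For 2), let $\Pi$ be any sequence of orthogonal projections. After a rotation, $\Pi$ is a coordinate projection. The objective

$$f(x,s)=\min(\|\Pi s\|^2,d)+\sum_i(1-x_i)^2,\qquad \mathcal X=[0,1]^n,$$

is monotone, and its value lies in $[0,\alpha]$. Put $q_i=\|\Pi a_i\|^2$ and $\bar q=\mathbb Eq_i\le1$.

Choose $x_i=1/(1+q_i)$. Each cross term in $\|\Pi Ax\|^2$ has expectation $\|\mathbb E[x_1\Pi a_1]\|^2\le1/d$, by Bessel's inequality. Therefore

$$\frac dn\,\mathbb EV_A(f)\le\mathbb E\frac{q_1}{1+q_1}+\alpha.$$

For small $\alpha$, the Gaussian singular value bounds give, with probability tending to one,

$$(\bar q-3\sqrt\alpha)\|x\|^2\le\|\Pi Gx\|^2\le d\qquad\text{for all }x\in\mathcal X.$$

On this event, $(d/n)V_G(f)\ge\bar q/(1+\bar q)-3\sqrt\alpha$. Universality for arbitrarily small $\alpha$ forces the quantity

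$$\frac{\bar q}{1+\bar q}-\mathbb E\frac{q_1}{1+q_1}
=\mathbb E\frac{(q_1-\bar q)^2}{(1+q_1)(1+\bar q)^2}\ge\frac18\big(\mathbb E|q_1-\bar q|\big)^2$$

to tend to zero. This proves (2) for projections. A quadratic form depends only on the symmetric part of $M$, and every symmetric contraction is a convex combination of matrices $\Pi-(I-\Pi)$. Hence (2) holds. ■

## IV. Applications

Assumption 2.1 holds for centered columns with identity covariance in each of the following cases:

- the entries are independent with bounded fourth moments;
- the column is uniform on the sphere of radius $\sqrt d$;
- the column has a log-concave density, for example the uniform density on a convex body.

The first two follow by computing a variance. In the third, Klartag's bound $C\log d$ on the Poincaré constant [24] gives $\operatorname{Var}(X^TMX)\le Cd\log d$.

### A. Signal Restoration

Let $b=Ax^0+\sigma Z$, where $x^0\in[-1,1]^n$ is deterministic, $\sigma\ge0$ is fixed, and $Z$ is independent of $A$.

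*Corollary 4.1:* Let Assumption 2.1 hold. Let $R$ be any function bounded below on a nonempty set $\mathcal X\subseteq[-1,1]^n$, and let $g$ be one of the losses

$$\sum_j\psi(|s_j|),\qquad \sum_j|s_j|^q\ \ (0<q\le2),\qquad d\log(1+\|s\|^2/d),$$

where $\psi$ is a fixed nondecreasing, uniformly continuous function on $[0,\infty)$. Then $d^{-1}\inf_{\mathcal X}[g(Ax-b)+R(x)]$ differs from its Gaussian counterpart by $o(1)$ in probability.

*Proof:* The noise is $\sigma$ times the sum of $d$ additional Gaussian columns. After translating and rescaling the variable, $Ax-b$ is therefore the product of a matrix satisfying Assumption 2.1 with a vector in the cube.

The third loss is monotone and Lipschitz at the required scale. In the first, $\psi$ is the uniform limit of the nondecreasing Lipschitz functions $\rho^{-1}\int_t^{t+\rho}\psi$. This also covers $q\le1$.

For $1<q\le2$, apply Theorem 3.2 to $\min(g,Kd)$. Fix $x'$ with $R(x')\le\inf R+1$. With probability at least $1-C/K$ we have $g(Ax'-b)+1<Kd$, and then truncation does not change the infimum. ■

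The corollary includes the penalty in (1), together with the Huber loss, nonconvex robust losses, and non-Lipschitz losses with $q<1$.

It also locates minimizers. Suppose that, with probability tending to one, the Gaussian infimum over a deterministic subset $\mathcal X'$ exceeds the global infimum by $cd$, where $c>0$. Then, with probability tending to one, no global minimizer for $A$ lies in $\mathcal X'$. One may take $\mathcal X'$ to be the points with a given range of reconstruction error or sparsity.

### B. Vector Balancing

*Corollary 4.2:* Let Assumption 2.1 hold and $n/d\to\alpha>0$. Define $K_\alpha$ by $\mathbb P(|Z_1|\le K_\alpha)=2^{-\alpha}$. Then

$$\min_{x\in\{-1,1\}^n}\frac1d\sum_{j=1}^d\Big(\Big|\frac1{\sqrt n}\sum_ix_i(X_i)_j\Big|-K\Big)_+$$

tends to zero in probability if $K>K_\alpha$. If $0<K<K_\alpha$, it exceeds a positive constant with probability tending to one.

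*Proof:* By Theorem 3.2, each assertion may be checked for one distribution. For independent random signs and $K>K_\alpha$, the minimum is zero with probability tending to one [25]. For Gaussian entries, the probability that it is at most $\epsilon$ is bounded by

$$2^n\big(e^{t\epsilon}\,\mathbb Ee^{-t(|Z_1|-K)_+}\big)^d.$$

If $K<K_\alpha$, choose $t$ large and then $\epsilon$ small. ■

### C. Optimizing Condition Number

Let $Q_i=U_iU_i^T$, where the $U_i$ are independent $m\times r$ standard Gaussian matrices and $r=r_m\ge1$ is arbitrary. The penalized problem in [1, eq. (44)] has the trivial minimizer $x=0$, so we fix the total weight:

$$\mathcal X=\Big\{x\in[0,1]^n:\sum_ix_i=\tau n\Big\}.$$

Let $\mathbb S$ be the space of traceless symmetric $m\times m$ matrices with the Frobenius inner product. Its dimension is $d=m(m+1)/2-1$. Let $Z^{(i)}$ be independent standard Gaussian elements of $\mathbb S$. Write $\kappa=\lambda_{\max}/\lambda_{\min}$ and $\omega=\lambda_{\max}-\lambda_{\min}$.

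*Theorem 4.1:* Fix $\tau,p\in(0,1)$ and $\lambda\ge0$, and let $n/m^2\to\alpha\in(0,\infty)$. The difference between

$$\min_{x\in\mathcal X}\Big\{\sqrt{rm}\Big(\kappa\Big(I+\sum_ix_iQ_i\Big)-1\Big)+\frac\lambda n\sum_ix_i^p\Big\} \tag{14}$$

and

$$\min_{x\in\mathcal X}\Big\{\frac{\sqrt{2m}}{\tau n}\,\omega\Big(\sum_ix_iZ^{(i)}\Big)+\frac\lambda n\sum_ix_i^p\Big\} \tag{15}$$

tends to zero in probability.

*Proof:* *Step 1: the columns.* Put $X_i=(Q_i-(\operatorname{tr}Q_i/m)I)/\sqrt{2r}$. These vectors are centered with identity covariance in $\mathbb S$. Gaussian hypercontractivity in degree two gives $\|\operatorname{tr}(WX_i)\|_{L^4}\le3\|W\|_F$ for $W\in\mathbb S$. By Hölder's inequality,

$$\mathbb E|\operatorname{tr}(WX_i)|\ge\|W\|_F/9. \tag{16}$$

The Gaussian Poincaré inequality bounds the variance of each quadratic form in (2) by

$$\frac8r\,\mathbb E\big[\|X_i\|_F^2\|U_i\|_{\rm op}^2\big]\le Cdm=o(d^2).$$

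So Assumption 2.1 holds.

With $c=\sqrt{2/r}$, we have $\chi_i(W)=e^{\|W\|_F^2/2}\det(I-\mathrm icW)^{-r/2}$. The derivative of its logarithm in a direction $S\in\mathbb S$ is

$$-\mathrm ic\operatorname{tr}\big(SW^2(I-\mathrm icW)^{-1}\big),$$

whose modulus is at most $\sqrt2\|S\|_{\rm op}\|W\|_F^2$. Since $\mathbb E\|Z^{(1)}\|_{\rm op}\le C\sqrt m$, the operator norm is a control seminorm. We may take $\delta=Cm^{-1/4}$.

*Step 2: a Lipschitz loss.* Define

$$g(S)=\frac{d\sqrt{2md}}{\tau n}\,\omega(S),\qquad R(x)=\frac{\lambda d}n\sum_ix_i^p,$$

$$g_L(S)=\min_{T\in\mathbb S}\,[g(S-T)+L\sqrt d\,\|T\|_F].$$

Then (15) is $V_G(g+R)$, and $g(S)\le Cd\|S\|_{\rm op}/\sqrt m$. We verify (11) for any fixed positive multiple of $g_L$ and any penalty on a finite set.

If $y\in Y_K$, then $\|y+tI\|_*\le Cm^{5/4}$ for some $t$. Split the eigenvalues of $y+tI$ at magnitude $m^{3/8}$. This gives $y+tI=y'+y''$ with $\operatorname{rank}y'=o(m)$ and $\|y''\|_F=o(\sqrt d)$.

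Let $\Pi$ be the orthogonal projection onto the traceless matrices supported on $\ker y'$. Its corank is $o(d)$, and $\|\Pi y\|_F=o(\sqrt d)$. Eigenvalue interlacing gives $\omega(\Pi S)\le\omega(S)$. Consequently,

$$g_L(S-y)\ge g_L(\Pi S-\Pi y)\ge g_L(\Pi S)-o(d).$$

On the other hand, $g_L(S)\le g_L(\Pi S)+L\sqrt d\|(I-\Pi)S\|_F$. The matrix $(I-\Pi)G$ is independent of $\Pi G$, and $\mathbb E\|(I-\Pi)Gx\|_F=o(\sqrt d)$ uniformly in $x$. Jensen's inequality for the Gibbs measure with loss $g_L\circ\Pi$ now proves (11). By Propositions 3.4 and 3.1(4), $g_L+R$ is universal.

*Step 3: removing $L$.* Put

$$\Xi=\Big\|\sum_iX_i\Big\|_{\rm op}+\sup_{\|W\|_*\le1}\sum_i\big(\mathbb E|\operatorname{tr}(WX_i)|-|\operatorname{tr}(WX_i)|\big),$$

where $W$ is symmetric. A net of the sphere in $\mathbb R^m$ and Bernstein's inequality give $\mathbb E\|\sum_i\pm X_i\|_{\rm op}\le C\sqrt{nm}$ for fixed signs. Symmetrization and contraction give $\mathbb E\Xi\le C\sqrt{nm}$.

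Let $c_\tau=\min(\tau,1-\tau)/2$. Given $W$ with $\|W\|_*\le1$, let $\epsilon_i$ be the sign of $\operatorname{tr}(WX_i)$, and let $\bar\epsilon$ be the average of these signs. The point $z_i=\tau+c_\tau(\epsilon_i-\bar\epsilon)$ belongs to $\mathcal X$. By (16),

$$\sqrt d\operatorname{tr}(W\,Az)\ge c_\tau n\|W_0\|_F/9-\Xi,$$

where $W_0$ is the traceless part of $W$. The minimax theorem yields

$$\min_{z\in\mathcal X}\|Az-S\|_{\rm op}\le\frac\Xi{\sqrt d}\qquad\text{for all }S\in\mathbb S\text{ with }\|S\|_F\le\frac{c_\tau n}{9\sqrt d}. \tag{17}$$

Let $(x,T)$ attain $V_A(g_L+R)$. Comparison with $(\tau,\dots,\tau)$ shows that $V_A(g_L+R)\le V_A(g+R)=O_P(1)$. Thus $\|T\|_F=O_P(1)\sqrt d/L$.

Put $\theta=L^{-1/2}$. With probability tending to one as $L\to\infty$, uniformly in large $m$, (17) applies to $S=-(1-\theta)T/\theta$. Take the resulting $z$ and set $x'=(1-\theta)x+\theta z\in\mathcal X$. Then

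$$Ax'=(1-\theta)(Ax-T)+\theta(Az-S),\qquad R(x')\le R(x)+\lambda\theta^pd.$$

Hence

$$0\le V_A(g+R)-V_A(g_L+R)\le O_P(1)\theta+\lambda\theta^p.$$

The same argument applies to $G$. Therefore $V_A(g+R)-V_G(g+R)\to0$ in probability.

*Step 4: the condition number.* We have $\max_i|\operatorname{tr}Q_i/(rm)-1|\to0$ in probability. Thus, uniformly on $\mathcal X$,

$$I+\sum_ix_iQ_i=(1+o(1))\,r\tau n\,I+\sqrt{2rd}\,Ax,$$

where the $o(1)$ is a scalar tending to zero in probability. Since $Ax$ is traceless, $\sqrt{rm}(\kappa-1)\ge(1-o(1))g(Ax)/d$ for all $x\in\mathcal X$.

At a minimizer of $g(Ax)+R(x)$ we have $\|Ax\|_{\rm op}\le\omega(Ax)=O_P(1)\sqrt m$. There the smallest eigenvalue is $(1+o(1))r\tau n$, so the inequality is an asymptotic equality. Hence (14) equals $V_A(g+R)+o(1)$ in probability. ■

## V. Conclusion

For independent isotropic columns and feasible sets in a box, the weak law for quadratic forms makes the Gaussian model exact to leading order for every monotone Lipschitz loss and every penalty. For other Lipschitz losses, the same holds after a projection that discards $o(d)$ bits.

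The results concern global optima. They give no convergence rate, do not evaluate the Gaussian problem in general, and do not describe which stationary point the network of [1] reaches. Whether the projection can be omitted for every even convex Lipschitz loss remains open. By Proposition 3.4, it would suffice to prove (11) for those losses.

## Appendix A
## Proof of Proposition 3.1

1) Write $a=a_i$. By Taylor's formula, it suffices to show that

$$\mathbb E|a^T\nabla^2\tilde h(s+ta)a-\Delta\tilde h(s)/d|\to0$$

uniformly. The event $\|a\|>2$ contributes $o(1)$, since $\|a\|^2\to1$ in $L^1$.

Put $H=\nabla^2h_\mu(s+\mu Z)$. It exists almost surely and has operator norm at most $1/\mu$. Let

$$\pi_a=\exp\big(ta^TZ/\mu-t^2\|a\|^2/(2\mu^2)\big).$$

Then $\nabla^2\tilde h(s+ta)=\mathbb E_Z[H\pi_a]$. On $\|a\|\le2$, both $\mathbb E_Z\pi_a^2$ and $|a^THa|$ are bounded. By (2) and the Cauchy–Schwarz inequality, we may replace $a^THa$ by $\xi=\operatorname{tr}H/d$ at a cost $O(\sqrt{\varepsilon_d})$.

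It remains to remove $\pi_a$. Let $e(a)$ be the sign of $\mathbb E_Z[\xi(\pi_a-1)]$ if $\|a\|\le2$, and zero otherwise. For an independent copy $a'$, the Cauchy–Schwarz inequality in $Z$ gives

$$\mathbb E[e(a)\xi(\pi_a-1)]\le\frac1\mu\Big(\mathbb E\big[e(a)e(a')(e^{t^2a^Ta'/\mu^2}-1)\big]\Big)^{1/2}\le C(\mathbb E|a^Ta'|)^{1/2}\le Cd^{-1/4}.$$

2) Smooth $h$ and replace the columns one at a time. By 1), each replacement changes the expectation by $o(1)$. Then let $\mu\to0$.

3) Fix $\rho\in(0,1)$. Let $\Sigma$ consist of the vectors in $\{0,\pm1\}^n$ with at most $\rho d$ nonzero entries. Then $\log|\Sigma|\le c_\rho d$, where $c_\rho\to0$ as $\rho\to0$. Put $\Gamma=\max_{x\in\Sigma}\|Ax\|$. For a uniformly random subset $J$ of the indices,

$$\|Ax\|^2=\sum_ix_i^2\|a_i\|^2+4\,\mathbb E_J(Ax_J)^T(Ax_{J^c}).$$

Let $W_J$ consist of zero and the normalized nonzero vectors $Ax_{J^c}$, $x\in\Sigma$. Put $\Gamma_J=\max_{w\in W_J,\,x\in\Sigma}w^TAx_J$. The last term above is at most $4\Gamma\,\mathbb E_J\Gamma_J$, so

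$$\Gamma\le\Big(\rho d+\sum_i|\|a_i\|^2-1|\Big)^{1/2}+4\,\mathbb E_J\Gamma_J.$$

Moreover,

$$\sqrt d\,\Gamma_J\le\sqrt\rho\,d+\max_{w\in W_J}\sum_{i\in J}(|w^TX_i|-\rho^{-1/2})_+.$$

Condition on the columns outside $J$, so that $W_J$ is fixed. Each summand has mean at most $\sqrt\rho$. Apply symmetrization and contraction, and then part 2) with $h(s)=\sqrt d\max_{w\in W_J}w^Ts$. This gives

$$\sqrt d\,\mathbb E\Gamma_J\le\sqrt\rho\,(d+n)+2\sqrt{2c_\rho nd}+o(d).$$

Thus $\limsup_d\mathbb E\Gamma/\sqrt d\to0$ as $\rho\to0$.

If $\Theta\le K\rho d$, at most $\rho d$ indices satisfy $|w^TX_i|>K$, so the sum in 3) is at most $\sqrt d\,\Gamma$. Otherwise it is at most $\Theta$, and (4) gives

$$\mathbb E[\Theta;\ \Theta>K\rho d]\le Cd/(K\rho).$$

Let $d\to\infty$, $K\to\infty$ and $\rho\to0$, in this order.

4) We have $|V_A(f)-V_A(f^\rho)|\le L\rho\Theta/d$ and

$$\big|\mathbb EV_A(f^\rho)+\beta^{-1}F_A(\beta f^\rho)\big|\le\beta^{-1}\Lambda\log(1+2/\rho).$$

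The same bounds hold for $G$. So the hypothesis implies $\mathbb EV_A(f)-\mathbb EV_G(f)\to0$.

It remains to prove concentration. By rounding and smoothing, we may assume that $\mathcal X$ is finite and that $\nabla_sf$ is $1/\mu$-Lipschitz. Let $x$ be a minimizer and $w=\nabla_sf(x,Ax)/\sqrt d$. Replacing $a_i$ by an independent copy $a_i'$ increases $dV_A(f)$ by at most

$$\min\Big\{L\sqrt d\,\|a_i-a_i'\|,\ \ |w^TX_i|+|w^TX_i'|+\frac{\|a_i-a_i'\|^2}{2\mu}\Big\}.$$

When $\|a_i\|,\|a_i'\|\le2$, bound the square by the product of the two expressions. By (4), these terms sum to $O(d^{3/2})$ in expectation. On the complementary event, the first expression gives $o(d)$ for each $i$. The Efron–Stein inequality yields $\operatorname{Var}V_A(f)\to0$, and likewise for $G$. ■

## Appendix B
## Proof of Proposition 3.3

Smooth $f_0$ and $f_1$ separately, at a cost $O(\mu)$, and put $f=f_0+\eta f_1$ with $\eta\in[0,1)$.

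Let $A^\theta$ take each column independently from $A$ with probability $\theta$, and from $G$ otherwise. These matrices satisfy Assumption 2.1 uniformly in $\theta$. By (4), $F_{A^\theta}(f)$ varies by $O(\sqrt\rho)$ on each of $[0,\rho]$ and $[1-\rho,1]$. We therefore consider $\theta\in[\rho,1-\rho]$.

Let $\langle\cdot\rangle_i$ be the Gibbs average with column $i$ set to zero, and let $s(x)$ be the corresponding product with $x$. For a new column $X/\sqrt d$, put

$$U_X(x)=f(x,s(x))-f(x,s(x)+x_iX/\sqrt d).$$

Then

$$\frac{\partial}{\partial\theta}F_{A^\theta}(f)=\frac1d\sum_i\big(\mathbb E\log\langle e^{U_{X_i}}\rangle_i-\mathbb E\log\langle e^{U_Z}\rangle_i\big). \tag{18}$$

*Reduction to finitely many samples.* For a probability measure on a finite set, let $\langle\cdot\rangle^+$ be its tilt by $e^U$. Let $U^1,\dots,U^k$ be the values of $U$ at independent samples from the original measure. For $K>0$,

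$$\begin{aligned}
0&\le\log\langle e^U\rangle-\Big\langle\log\frac1k\sum_ae^{U^a}\Big\rangle\\
&\le\langle(U-K)_+\rangle^++\langle(-U-K/2)_+\rangle+e^{-K/2}+\frac{e^{2K}}{\sqrt k}.
\end{aligned} \tag{19}$$

The lower bound is Jensen's inequality. For the upper bound, clip $U$ to $[-K,K]$ and call the result $\bar U$. First,

$$\log\langle e^U\rangle-\log\langle e^{\bar U}\rangle\le-\log\langle e^{-(U-K)_+}\rangle^+\le\langle(U-K)_+\rangle^+.$$

Second, replacing $\langle e^{\bar U}\rangle$ by its empirical mean changes the logarithm by at most $e^{2K}/\sqrt k$ on average. Third, $e^{\bar U}\le e^U+e^{-K}$. By convexity of $t\mapsto\log(1+e^{-K}/t)$, removing the clipping costs at most

$$\langle\log(1+e^{-K-U})\rangle\le e^{-K/2}+\langle(-U-K/2)_+\rangle.$$

This proves (19).

In (18), the tilted measure is the full Gibbs measure, given the type of column $i$. Each type has probability at least $\rho$. Expanding at $A^\theta x$ gives

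$$U\le|w^TX_i^\theta|+\frac{\|X_i^\theta\|^2}{\mu d},\qquad w=\frac{\nabla_sf(x,A^\theta x)}{\sqrt d},$$

where $X_i^\theta/\sqrt d$ is column $i$ of $A^\theta$. Here $\|w\|\le2L$, and $w$ is the same for all $i$. Proposition 3.1(3) therefore controls the first error in (19), summed over $i$.

Expanding at $s(x)$ gives the analogous bound on $-U$, with a vector $w$ independent of the new column. Isotropy controls the second error.

Thus every logarithm in (18) may be replaced by its $k$-sample version. The total error vanishes as $d\to\infty$, $k\to\infty$ and $K\to\infty$, in this order.

*Comparison for fixed samples.* Condition on the other columns and on the samples. By Proposition 3.1(1), for both $X=X_i$ and $X=Z$,

$$U_X^a=c_a+v_a^TX+\eta u_a^TX+o(1)\quad\text{in }L^1.$$

The coefficients are the same in the two cases. The $c_a$ are bounded, $\|u_a\|,\|v_a\|\le L$, and flatness gives $N(v_a)\le L\delta$.

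To obtain a uniform comparison, take any sequence of such coefficients and indices $i$. Pass to a subsequence on which the $c_a$ converge and the vector $(v_a^TX,u_a^TX)_{a\le k}$ converges in law. Call the limit $(\gamma,\xi)$ for $X=X_i$, and $(\gamma',\xi')$ for $X=Z$. Put

$$\ell(z)=\log\Big(k^{-1}\sum_ae^{c_a+z_a}\Big).$$

This function is convex and Lipschitz. Since second moments are bounded, its expectations converge and both limits are centered.

By (7), the ratio of the characteristic functions of $(\gamma,\xi)$ and $(\gamma',\xi')$ at $(s,t)$ depends only on $t$. In particular, $\gamma$ and $\gamma'$ have the same law. If $\eta=0$, the two expectations therefore have the same limit.

For $\eta>0$, use Gaussian regression to write $\xi'=T\gamma'+\zeta'$, with $\zeta'$ independent of $\gamma'$. Put $\zeta=\xi-T\gamma$. The ratio of the characteristic functions of $(\gamma,\zeta)$ and $(\gamma',\zeta')$ still depends only on $t$. The latter function factorizes, so the former does too. Hence $\zeta$ is centered and independent of $\gamma$.

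Since $\operatorname{Var}\zeta'_a\le L^2$, two applications of Jensen's inequality give

$$\mathbb E\ell(\gamma+\eta\xi)\ge\mathbb E\ell(\gamma'+\eta T\gamma')\ge\mathbb E\ell(\gamma'+\eta\xi')-\tfrac12L^2\eta^2.$$

Insert these comparisons in (18) and integrate in $\theta$. Letting $\rho\to0$ and then $\mu\to0$ proves both assertions. ■
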